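# The Best and the Worst Predictor Distributions for the Enhanced Response Envelope

Claude

*Autonomous unpublished manuscript*

## Abstract

Kwon and Zou obtained the limiting prediction risk of the enhanced response envelope from random matrix results that require independent whitened predictors. We determine how far this risk can move when independence is dropped. As in their theory, the envelope is known and the coefficients are isotropic random effects.

We first prove a lower bound for every sample size $n$, every dimension $p$ and every predictor distribution with a given covariance. Under a matched normal prior it applies to all estimators. When $p/n\to\gamma$ and the eigenvalues stay bounded away from zero and infinity, the bound becomes a water-filling formula, which is the exact infimum of the limiting risk. It lies strictly below the Gaussian value unless the limiting spectrum is a point mass.

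In the same regime we find the exact worst case when all projections of the predictors have kurtosis at most $3k$. It is attained by Gaussian predictors of which only a fraction $1/k$ is kept and rescaled. For the unregularized envelope and $k>1$, the worst limiting risk is $\operatorname{tr}(\Omega)\gamma/(1-k\gamma)$ for $\gamma<1/k$, and it is infinite for $\gamma\ge 1/k$.

## 1 Introduction

The response envelope of Cook, Li and Chiaromonte (2010) improves multivariate regression by discarding the part of the response that carries no information on the coefficients. Kwon and Zou (2023) added a regularization term that makes the method usable with many predictors. Their Theorems 2 and 3 give the limiting risks of the regularized and unregularized estimators as $p/n\to\gamma$.

Those theorems are stated under moment conditions. Their proofs follow Hastie et al. (2022) and Dobriban and Wager (2018), where the whitened predictor also has independent coordinates. Independence can be relaxed to concentration of quadratic forms (Bai and Zhou, 2008), but it cannot simply be dropped. Elliptical distributions give other limits (El Karoui, 2009), and zero patterns in the design can create further risk peaks (Huang et al., 2026). We therefore ask which risks are compatible with a given covariance and given moments.

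The risk in question is also the learning curve of Gaussian process regression. The classical lower bounds in terms of the spectrum are those of Micchelli and Wahba (1981) and Opper and Vivarelli (1999). Sollich and Halees (2002) showed by a solvable example that the spectrum does not determine the curve. Mourtada (2020, 2022) proved that Gaussian predictors are asymptotically the most favorable in two cases: least squares, and ridge regression with identity covariance.

Upper bounds under fourth moment conditions were given by Oliveira (2016), Mourtada (2022) and Ayme and Loureiro (2025). To our knowledge, neither the best case for a general covariance nor the worst case for a given kurtosis was known exactly.

In this paper we find both. The lower bound comes from a finite-sample inequality that limits how well the different principal directions can be learned at the same time. It is sharp in the proportional regime. It also shows that the optimality of Gaussian predictors for ridge regression is special to a degenerate limiting spectrum. The upper bound shows that kurtosis $3k$ can move the double descent peak from $p=n$ down to $p=n/k$, and no further.

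Section 2 reviews the estimator and introduces the classes of predictor distributions. Section 3 states the results, Section 4 evaluates them in an example, and Section 5 lists open questions. The proofs are in the Appendix.

## 2 Enhanced response envelope

### 2.1 Review of the model and the estimator

We observe $n$ independent copies of $(x,y)\in\mathbb R^p\times\mathbb R^r$, where
$$
y=\beta x+\varepsilon,\qquad \beta=\Gamma\eta,\qquad \varepsilon\sim N(0,\ \Gamma\Omega\Gamma^T+\Gamma_0\Omega_0\Gamma_0^T).
$$
Here $(\Gamma,\Gamma_0)$ is orthogonal, $\eta\in\mathbb R^{u\times p}$, and $\varepsilon$ is independent of $x$. The predictor has mean zero and covariance $\Sigma_x\succ0$. Write $\tau=\operatorname{tr}(\Omega)$, $S_X=X^TX/n$ and $S_{Y,X}=Y^TX/n$.

With a known envelope, the enhanced response envelope estimator is
$$
\hat\beta_\Gamma(\lambda)=\Gamma\Gamma^TS_{Y,X}(S_X+\lambda I)^{-1}.
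$$
The envelope estimator $\hat\beta_\Gamma$ is its limit as $\lambda\downarrow0$. The prediction risk is
$$
R(\hat\beta\mid X)=E\big[\operatorname{tr}\{(\hat\beta-\beta)\Sigma_x(\hat\beta-\beta)^T\}\mid X,\eta\big].
$$

As in Theorem 3 of Kwon and Zou, let $\eta$ be independent of the predictors and errors, with $E(\eta^T\eta)=(c^2/p)I$ and $c>0$. The bias-variance decomposition gives
$$
E_\eta R(\hat\beta_\Gamma(\lambda)\mid X)=\Big(\frac{\lambda^2c^2}{p}-\frac{\lambda\tau}{n}\Big)\operatorname{tr}\{\Sigma_x(S_X+\lambda I)^{-2}\}+\frac\tau n\operatorname{tr}\{\Sigma_x(S_X+\lambda I)^{-1}\}.
$$
At their tuning $\lambda_n=\tau p/(nc^2)$, this equals
$$
\mathcal R_n=\frac\tau n\operatorname{tr}\{\Sigma_x(S_X+\lambda_nI)^{-1}\}. \tag{1}
$$

One admissible law for $\eta$ is the *matched normal prior*, under which $\Omega^{-1/2}\eta$ has independent $N(0,c^2/(p\tau))$ entries. The coordinates of $\Omega^{-1/2}\Gamma^Ty$ then follow independent conjugate regressions with unit error variance, and $\Gamma_0^Ty$ is independent noise. Hence $\hat\beta_\Gamma(\lambda_n)$ is the posterior mean. Under this prior no estimator has average risk below $\mathcal R_n$, for any $X$.

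### 2.2 Predictor distributions

All limits are taken under the following assumption.

**Assumption A.** The constants $\tau$ and $c$ are fixed, and $p/n\to\gamma\in(0,\infty)$. The eigenvalues of $\Sigma_x$ lie in $[1/M,M]$, and their empirical distribution converges weakly to $H$.

From now on $\lambda=\tau\gamma/c^2$. A *design* is a sequence of laws of $z=\Sigma_x^{-1/2}x$. Its kurtosis is
$$
L_n=\sup_{\|v\|=1}E(v^Tz)^4 .
$$
For $k\ge1$, let $\mathcal D_k$ be the class of designs with $\limsup L_n\le3k$. The Gaussian design belongs to $\mathcal D_1$.

Let $q_k$ be the positive solution of
$$
q=\gamma\int\Big(\frac\lambda t+\frac1{1+kq}\Big)^{-1}dH(t). \tag{2}
$$
It exists and is unique, because the right side is concave, bounded, and positive at $q=0$. As $k\to\infty$, it increases continuously to $q_\infty=(\gamma/\lambda)\int t\,dH$. The limit found by Kwon and Zou is $\tau q_1$, and the limiting risk of the zero estimator is $\tau q_\infty$.

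Our examples are all *normal mixture designs*. Fix finitely many probabilities $\pi_j$ that sum to one. Fix bounded, $H$-almost everywhere continuous functions $\phi_j\ge0$ on $[1/M,M]$ with $\sum_j\pi_j\phi_j\equiv1$. Set
$$
z\sim\sum_j\pi_j\,N\big(0,\phi_j(\Sigma_x)\big). \tag{3}
$$
Then $E(zz^T)=I$. Every moment of $v^Tz$ is bounded uniformly in $n$ and in unit vectors $v$. By Jensen's inequality,
$$
L_n\le3\sup_t\sum_j\pi_j\phi_j(t)^2. \tag{4}
$$

## 3 Theory

### 3.1 A lower bound on prediction risk

For $0\le b<1$ and $d>0$, define
$$
h(b,d)=\frac{b}{(1-b)(b+d)},
$$
which is strictly increasing in $b$. The first theorem needs neither Assumption A nor any moment beyond the second.

**Theorem 1.** *Let $t_1,\dots,t_p$ be the eigenvalues of $\Sigma_x$, and put $d_j=\tau p/\{(n+1)c^2t_j\}$. For every $n$, every $p$ and every distribution of $x$ with covariance $\Sigma_x$,*
$$
E\,\mathcal R_n\ \ge\ \frac{\tau}{n+1}\min\Big\{\sum_{j=1}^p\frac1{b_j+d_j}\ :\ 0\le b_j<1,\ \ \sum_{j=1}^ph(b_j,d_j)\le n+1\Big\}.
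$$
*Under the matched normal prior, the same bound holds for the average risk of every estimator.*

The number $b_j$ measures how efficiently the sample is used in the $j$th principal direction. The fraction of that direction which is learned is $b_j/(b_j+d_j)$.

Keeping only the restriction $b_j<1$ gives the Opper–Vivarelli bound. Dropping the factor $1/(1-b)$ from $h$ gives the Micchelli–Wahba bound. Both appear with $n+1$ in place of $n$. Equal $d_j$ give the Marchenko–Pastur type bound of Mourtada (2020), and letting them tend to zero gives the least squares bound $\tau p/(n-p+1)$ for $p\le n$.

The proof uses only $E(zz^T)=I$. It therefore also applies to Gaussian process regression with any kernel of finite rank.

### 3.2 The smallest limiting prediction risk

The limiting form of the minimum in Theorem 1 is
$$
q_*=\min\Big\{\gamma\int\frac{dH(t)}{b(t)+\lambda/t}\ :\ 0\le b(t)<1,\ \ \gamma\int h\big(b(t),\lambda/t\big)\,dH(t)\le1\Big\}. \tag{5}
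$$
We show in the Appendix that, with $d=\lambda/t$, it is attained at
$$
b_\mu(t)=\frac{w-d}{1+w},\qquad w=\big[\max\{\mu(1+d)-d,\ d^2\}\big]^{1/2}, \tag{6}
$$
where $\mu>0$ makes the constraint an equality. This is a water-filling rule: $b_\mu(t)=0$ exactly when $t\le\lambda/\mu$.

**Theorem 2.** *Suppose that Assumption A holds.*

1. *For every design, $\liminf\mathcal R_n\ge\tau q_*$ almost surely.*
2. *Every number in $(\tau q_*,\tau q_\infty)$ is the almost sure limit of $\mathcal R_n$ for some normal mixture design.*
3. *If $H$ is a point mass, then $q_*=q_1$. Otherwise $q_*<q_1$, and for every $k>1$ some normal mixture design in $\mathcal D_k$ has limiting risk strictly below $\tau q_1$.*

Thus $\tau q_*$ is the best asymptotic lower bound that can be stated in terms of the spectrum. The Gaussian design corresponds to the constant function $b=1/(1+q_1)$. This choice exhausts the constraint in (5), but it spends too much on the weak directions. In the nearly optimal designs, each observation lies in a single band of the spectrum.

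### 3.3 The largest limiting prediction risk and double descent

The *erased design* with parameter $k$ takes $z\sim N(0,kI)$ with probability $1/k$, and $z=0$ otherwise. Its kurtosis is $3k$.

**Theorem 3.** *Suppose that Assumption A holds. For every design in $\mathcal D_k$,*
$$
\limsup\mathcal R_n\le\tau q_k\quad\text{almost surely}.
$$
*For the erased design, $\mathcal R_n\to\tau q_k$ almost surely. For every design in $\mathcal D_1$, $\mathcal R_n\to\tau q_1$ almost surely.*

By Section 2.1, no other estimator improves on this worst case under the matched prior. Theorems 2 and 3 together show that kurtosis 3 is the exact boundary for the formula $\tau q_1$. The formula holds throughout $\mathcal D_1$. If $k>1$ and $H$ is not a point mass, it is neither an upper nor a lower bound on $\mathcal D_k$.

The next result concerns the unregularized estimator. It does not use the random-effects assumption.

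**Theorem 4.** *Suppose that Assumption A holds, and let $\eta$ be arbitrary.*

1. *Let $\gamma<1/k$. For every design in $\mathcal D_k$, almost surely, the smallest eigenvalue of $S_X$ is eventually bounded away from zero and*
$$
\frac{\tau\gamma}{1-\gamma}\le\liminf R(\hat\beta_\Gamma\mid X)\le\limsup R(\hat\beta_\Gamma\mid X)\le\frac{\tau\gamma}{1-k\gamma}.
$$
*Every value in this closed interval is the limit for some design in $\mathcal D_k$.*

2. *Let $k>1$ and $\gamma\ge1/k$. For every $K<\infty$, some normal mixture design in $\mathcal D_k$ has $\liminf R(\hat\beta_\Gamma\mid X)>K$ almost surely.*

The left endpoint in part 1 is the bound of Mourtada (2022). Oliveira (2016) controls the smallest eigenvalue under kurtosis $L$ once $n$ exceeds a numerical multiple of $Lp$. Part 1 shows that any multiple above $1/3$ suffices asymptotically. The erased design, whose rank is at most $n/k+o(n)$, shows that no multiple below $1/3$ does.

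## 4 A numerical example

Take $\gamma=2$, $c^2=10$, $\tau=1$ and $H=\frac12\delta_9+\frac12\delta_{1/9}$, so that $\lambda=0.2$. The following values are computed from the limiting formulas.

| Quantity | Limiting value |
|---|---|
| Micchelli–Wahba lower bound | 0.56 |
| Opper–Vivarelli lower bound | 1.34 |
| Infimum over all designs, $\tau q_*$ | 6.78 |
| Gaussian design, $\tau q_1$ | 8.08 |
| Worst design with kurtosis 6, $\tau q_2$ | 24.0 |
| Zero estimator, $\tau q_\infty$ | 45.6 |

The gain over the Gaussian design can be arbitrarily large. Keep $\gamma=2$, take $H=\frac12\delta_M+\frac12\delta_{1/M}$, and let $\tau\to0$. By (2), the number $\kappa=\lambda(1+q_1)$ solves
$$
1-\frac\lambda\kappa=\frac M{M+\kappa}+\frac1{1+M\kappa}.
$$
Hence $\kappa\to1$ and $\tau q_1\to c^2/2$. Taking $b(1/M)=0$ in (5) gives
$$
\tau q_*\le\frac{c^2}2\Big(\sqrt{\lambda M}+\frac1M\Big)\to\frac{c^2}{2M}.
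$$

## 5 Discussion

We have found the smallest limiting risk of the enhanced response envelope over all designs, and the largest one under a kurtosis bound. Once $k>1$ and $\gamma\ge1/k$, the kurtosis bound gives no guarantee for the envelope estimator. The enhanced estimator still beats the zero estimator on all of $\mathcal D_k$.

Three questions remain open. The first is the exact infimum within a fixed class $\mathcal D_k$, since the designs that approach $q_*$ may need large kurtosis. The second is the worst case of the enhanced estimator for a fixed $\eta$, which may point in an exceptional direction of the design. The third concerns an estimated envelope. Our lower bounds cover that case under the matched prior, but our upper bounds and attainment results assume that the envelope is known.

## Appendix A. Proofs of Theorems

### A.1 Proof of Theorem 1

We add one observation and use exchangeability, as Mourtada (2022) does. The new step is to apply this to inequality (7) with a free weight matrix.

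Take $\Sigma_x$ diagonal. Put $N=n+1$, $C=N\operatorname{diag}(d_j)$ and
$$
G_m=\Big(C+\sum_{i\le m}z_iz_i^T\Big)^{-1}.
$$
By (1), $\mathcal R_n=\tau\operatorname{tr}G_n$. Let $g_j=E(G_n)_{jj}$, and define $b_j$ by $N(b_j+d_j)g_j=1$. Since $G_n\preceq C^{-1}$, we have $b_j\ge0$. It suffices to show that these $b_j$ are feasible.

If $W$ is symmetric and $G\succ0$, then
$$
\operatorname{tr}(WGWG^{-1})\ge\operatorname{tr}(W^2). \tag{7}
$$
Indeed, in an eigenbasis of $G$ with eigenvalues $\sigma_i$, the left side is $\frac12\sum_{i,l}W_{il}^2(\sigma_i/\sigma_l+\sigma_l/\sigma_i)$.

Apply (7) with $W=\operatorname{diag}(w_j)$ and $G=G_N$, and write $z=z_N$. Expand $G_N^{-1}$, and use exchangeability and $G_N\preceq G_n$. This gives
$$
\sum_jw_j^2\le N\sum_jw_j^2d_jg_j+N\,E(z^TWG_NWz).
$$
The vector $z$ is independent of $G_n$. The Sherman–Morrison formula and the Cauchy–Schwarz inequality therefore give
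$$
E(z^TWG_NWz)=\sum_jw_j^2g_j-E\frac{(z^TWG_nz)^2}{1+z^TG_nz}\le\sum_jw_j^2g_j-\frac{(\sum_jw_jg_j)^2}{1+\sum_jg_j}.
$$
Combine the last two displays, and write $w_j^2=Nw_j^2(b_j+d_j)g_j$ on the left. We obtain
$$
\Big(\sum_jw_jg_j\Big)^2\le\Big(1+\sum_jg_j\Big)\sum_jw_j^2(1-b_j)g_j .
$$
Taking a single nonzero weight shows that $b_j<1$. Taking $w_j=1/(1-b_j)$ then gives
$$
\sum_j\frac{g_j}{1-b_j}\le1+\sum_jg_j .
$$
Thus $\sum_jg_jb_j/(1-b_j)\le1$, which is the constraint $\sum_jh(b_j,d_j)\le N$. The last assertion follows from Section 2.1. ∎

### A.2 Two lemmas

Put $D=\lambda_n\Sigma_x^{-1}$, $S_z=n^{-1}\sum_iz_iz_i^T$ and $A=(S_z+D)^{-1}$, so that $\mathcal R_n/\tau=\operatorname{tr}(A)/n$. Sections A.2–A.4 use only that $\lambda_n\to\lambda>0$. Constants $K$ depend only on $M$ and on upper and lower bounds for $\lambda_n$.

Removing one row adds to $A$ a positive semidefinite matrix of rank at most one and norm at most $\|D^{-1}\|$. McDiarmid's inequality and the Borel–Cantelli lemma thus give, for every design,
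$$
\mathcal R_n-E\,\mathcal R_n\to0\quad\text{almost surely}. \tag{8}
$$

Let $A_1$ be $A$ with the term of $z=z_1$ removed. Define
$$
\bar A=EA_1,\qquad Q=\frac{z^T\bar Az}n,\qquad B=E\frac{zz^T}{1+Q}.
$$
The next lemma is a deterministic equivalent of a familiar kind; compare Louart and Couillet (2018). It does not require $Q$ to concentrate.

**Lemma 1.** *We have $\|\bar A-EA\|\le K/n$ and $\|\bar A-(B+D)^{-1}\|\le K\sqrt{L_n/n}$.*

*Proof.* Let $\tilde Q=z^TA_1z/n$. Then
$$
A_1-A=\frac{A_1zz^TA_1}{n(1+\tilde Q)},\qquad z^TA=\frac{z^TA_1}{1+\tilde Q}.
$$
The first identity gives $0\preceq\bar A-EA\preceq E(A_1^2)/n$, which proves the first claim. The second identity and $I=E\{(S_z+D)A\}$ give
$$
(B+D)\bar A-I=D(\bar A-EA)+E(e\,zz^TA_1),\qquad e=\frac1{1+Q}-\frac1{1+\tilde Q}. \tag{9}
$$

Let $A_{1i}$ omit both $z_1$ and $z_i$. For a unit vector $v$, the Efron–Stein inequality gives
$$
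\operatorname{Var}(v^TA_1v)\le\sum_{i\ge2}\frac{E(v^TA_{1i}z_i)^4}{n^2}\le\frac{KL_n}n.
$$
Operator convexity of the inverse gives $\bar A\succeq(I+D)^{-1}$, so $\|z\|^2/n\le KQ$. Since $|e|\le|\tilde Q-Q|/(1+Q)$, it follows that $E(e^2\mid z)\le KL_n/n$. For unit vectors $v$ and $v'$, therefore,
$$
|E\{e\,(v^Tz)(z^TA_1v')\}|\le\big[E\{e^2(v^Tz)^2\}\;E(z^TA_1v')^2\big]^{1/2}\le K\sqrt{L_n/n}.
$$
Multiplying (9) on the left by $(B+D)^{-1}$ completes the proof. ∎

The limit for normal mixtures is known; see Benaych-Georges and Couillet (2016). We derive the form that we need.

**Lemma 2.** *For the design (3), the system*
$$
Q_j=\gamma\int\phi_j\,a\,dH,\qquad a(t)=\Big(\frac\lambda t+\sum_j\frac{\pi_j\phi_j(t)}{1+Q_j}\Big)^{-1} \tag{10}
$$
*has exactly one nonnegative solution, and $\mathcal R_n\to\tau\gamma\int a\,dH$ almost surely.*

*Proof.* Within component $j$, the variable $Q$ has the bounded mean $Q_{j,n}=\operatorname{tr}\{\phi_j(\Sigma_x)\bar A\}/n$ and has variance $O(1/n)$. By the Cauchy–Schwarz inequality,
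$$
\Big\|B-\sum_j\frac{\pi_j\phi_j(\Sigma_x)}{1+Q_{j,n}}\Big\|\to0 .
$$
By Lemma 1, every subsequential limit of $(Q_{j,n})_j$ solves (10). Along such a subsequence, $E\,\mathcal R_n\to\tau\gamma\int a\,dH$.

Suppose that two solutions satisfy $\theta=\max_j(1+Q_j)/(1+Q_j')>1$. Then $a\le\theta a'$, so $Q_j\le\theta Q_j'$. This gives $1+Q_j<\theta(1+Q_j')$ for all $j$, a contradiction. By symmetry the solution is unique, and (8) finishes the proof. ∎

### A.3 Proof of Theorem 2

#### A.3.1 Proof of the lower bound

The substitution $b=(w-d)/(1+w)$ maps $w\in[d,\infty)$ onto $b\in[0,1)$. It gives
$$
\frac\mu{b+d}+h(b,d)=\frac1{(1+d)^2}\Big\{\mu(1+d)+1-d+w+\frac{\mu(1+d)-d}w\Big\}.
$$
This expression is minimized at the $w$ in (6). Its minimum $\ell_\mu(d)$ is continuous in $d$.

The quantity $\gamma\int h(b_\mu,\lambda/t)\,dH$ is continuous in $\mu$, vanishes for small $\mu$, and tends to infinity with $\mu$. Choose $\mu$ so that it equals one. Every feasible $b$ in (5) satisfies
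$$
\mu\gamma\int\frac{dH}{b+\lambda/t}+1\ge\gamma\int\ell_\mu(\lambda/t)\,dH,
$$
with equality at $b_\mu$. Hence $b_\mu$ is optimal, and the right side equals $\mu q_*+1$.

The same argument, applied to Theorem 1, gives
$$
\frac\mu\tau E\,\mathcal R_n+1\ge\frac1{n+1}\sum_j\ell_\mu(d_j)\longrightarrow\mu q_*+1 .
$$
Part 1 now follows from (8).

#### A.3.2 Proof of attainment

Fix $q\in(q_*,q_\infty)$. For $\theta<1$ close to one, the function $\theta b_\mu$ has objective value below $q$ in (5) and satisfies the constraint strictly.

Both strict inequalities persist for a sufficiently close step function with values $b_j\in(0,1)$ on intervals $I_1,\dots,I_J$ that partition $[1/M,M]$. We choose dividing points that are not atoms of $H$, and we merge intervals of zero $H$-mass with their neighbors.

Now multiply all the $b_j$ by a common factor that decreases from one to zero. The constraint remains strict, and the objective rises continuously toward $q_\infty$. We may therefore assume that the objective equals $q$.

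Set
$$
\pi_j=\gamma\int_{I_j}h(b_j,\lambda/t)\,dH,\qquad\phi_j=\mathbf 1_{I_j}/\pi_j,
$$
and give the remaining probability to $\phi_0=0$. Then (10) is solved by $Q_0=0$ and $Q_j=(1-b_j)/b_j$, with $a(t)=1/(b_j+\lambda/t)$ on $I_j$. Lemma 2 gives $\mathcal R_n\to\tau q$.

#### A.3.3 Proof of the comparison with the Gaussian design

By (2), the constant function $b=1/(1+q_1)$ meets the constraint in (5) with equality and has objective value $q_1$. If $H$ is a point mass, monotonicity in $b$ shows that it is optimal.

Otherwise let $a_1(t)=\{\lambda/t+1/(1+q_1)\}^{-1}$, which is strictly increasing. Put
$$
\psi=\epsilon\Big(a_1-\frac{\int a_1^2\,dH}{\int a_1\,dH}\Big),
$$
with $\epsilon>0$ so small that $\sup\psi^2<\min(1,k-1)$. Then $\int\psi a_1\,dH=0$. The strict Cauchy–Schwarz inequality gives $\int\psi a_1^2\,dH>0$.

Consider two equally likely components with $\phi_\pm=1\pm(\psi+\theta)$. By (4), this design belongs to $\mathcal D_k$ for small $|\theta|$. Writing $Q_\pm=q\pm\delta$, the system (10) becomes
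$$
q=\gamma\int a\,dH,\qquad\delta=\gamma\int(\psi+\theta)a\,dH,\qquad\frac1{a(t)}=\frac\lambda t+\frac{1+q-\delta(\psi(t)+\theta)}{(1+q)^2-\delta^2}.
$$
It holds at $(q,\theta,\delta)=(q_1,0,0)$. At this point the Jacobian of the first two equations in $(q,\theta)$ is triangular. Its diagonal entries are $\Delta$ and $-q_1$, where
$$
\Delta=1-\frac{\gamma\int a_1^2\,dH}{(1+q_1)^2}>1-\frac{q_1}{1+q_1}>0
$$
because $a_1<1+q_1$.

The implicit function theorem gives solutions $q(\delta)$ and $\theta(\delta)$ near $\delta=0$, with
$$
q'(0)=\frac{\gamma\int\psi a_1^2\,dH}{\Delta(1+q_1)^2}>0 .
$$
For small $\delta<0$, Lemma 2 gives the limiting risk $\tau q(\delta)<\tau q_1$. Part 1 then implies $q_*<q_1$. ∎

### A.4 Proof of Theorem 3

We begin with a standard Gaussian averaging step. Let $W\succeq0$, and let $g\sim N(0,I)$ be independent of $z$. Evaluating $E(g^TW^{1/2}z)^4$ in both orders gives
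$$
E(z^TWz)^2\le\frac{L_n}3\big\{(\operatorname{tr}W)^2+2\operatorname{tr}(W^2)\big\}. \tag{11}
$$

Pass to any subsequence on which $E\,\mathcal R_n/\tau$ converges, say to $q$. By Lemma 1, $EQ\to q$. By (11), $\limsup EQ^2\le kq^2$.

Fix $0<b<1/(1+kq)$. Let $P$ project onto the eigenvectors of $B$ with eigenvalue below $b$, and let $m$ be its rank. We claim that $m$ is bounded.

Suppose instead that $m\to\infty$ along a further subsequence. Then $U=z^TPz/m$ has $EU=1$, and (11) gives $\limsup EU^2\le k$. Apply Jensen's inequality under the probability measure $U\,d\mathbb P$, and then the Cauchy–Schwarz inequality:
$$
b\ge\frac{\operatorname{tr}(PB)}m=E\frac U{1+Q}\ge\frac1{1+E(UQ)}\ge\frac1{1+kq}-o(1).
$$
This contradicts the choice of $b$.

Since $B+bP\succeq bI$ and $P$ has rank $m$,
$$
\operatorname{tr}(B+D)^{-1}\le\operatorname{tr}(bI+D)^{-1}+m\|D^{-1}\| .
$$
Lemma 1 gives $q\le\gamma\int(b+\lambda/t)^{-1}dH$. Letting $b\uparrow1/(1+kq)$ shows that $q$ is at most the right side of (2). By concavity, $q\le q_k$. Together with (8), this proves the upper bound.

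For the erased design, (10) reduces to (2), so Lemma 2 gives the limit $\tau q_k$.

Finally, let $k=1$. Then (11) gives $\operatorname{Var}Q\to0$, and hence
$$
\big\|B-(1+EQ)^{-1}I\big\|\le(L_n\operatorname{Var}Q)^{1/2}\to0 .
$$
By Lemma 1, every subsequential limit $q$ solves (2), so it equals $q_1$. ∎

### A.5 Proof of Theorem 4

The risk of $\hat\beta_\Gamma$ is at least its variance term $\tau\operatorname{tr}(S_X^+\Sigma_x)/n$. If $S_X$ is invertible, the bias vanishes and the risk equals $\tau\operatorname{tr}(S_z^{-1})/n$.

#### A.5.1 Proof when $\gamma<1/k$

Let $q_k(\rho)$ solve (2) with $H=\delta_1$ and $\lambda=\rho$. Then $q_k(\rho)\le\gamma\{1+kq_k(\rho)\}$, and $q_k(\rho)\uparrow\gamma/(1-k\gamma)$ as $\rho\downarrow0$. For each fixed $\rho>0$, Theorems 2 and 3 give, almost surely,
$$
q_1(\rho)\le\liminf\frac{\operatorname{tr}(S_z+\rho I)^{-1}}n\le\limsup\frac{\operatorname{tr}(S_z+\rho I)^{-1}}n\le q_k(\rho). \tag{12}
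$$

To bound the smallest eigenvalue, we combine (12) with the small-ball method of Koltchinskii and Mendelson (2015). Fix $\theta\in(k\gamma,1)$. Split the sample into parts of sizes $n_1=\lfloor\theta n\rfloor$ and $n_2=n-n_1$, and let $S_1=n_1^{-1}\sum_{i\le n_1}z_iz_i^T$.

We apply (12) to the first part, whose aspect ratio $\gamma/\theta$ is below $1/k$. This yields a constant $K_0$, not depending on $\rho$, such that for each $\rho>0$, almost surely for large $n$,
$$
\operatorname{tr}(S_1+\rho I)^{-1}\le K_0n_2 . \tag{13}
$$

Condition on a first part that satisfies (13). Let $L=3k+1$ and $f(s)=\min(s^2,L)$. Since $f(s)\ge s^2-s^4/(4L)$, we have $Ef(v^Tz)\ge3/4$ for all unit $v$ and large $n$. Define
$$
\mathcal V=\{v:\|v\|=1,\ v^TS_1v\le\rho\},\qquad T=\sup_{v\in\mathcal V}\Big|\frac1{n_2}\sum_{i>n_1}f(v^Tz_i)-Ef(v^Tz)\Big|,
$$
with $T=0$ if $\mathcal V$ is empty.

Let $\xi=n_2^{-1}\sum_{i>n_1}\epsilon_iz_i$, where the $\epsilon_i$ are independent random signs. Then $E(\xi\xi^T)=I/n_2$. For $v\in\mathcal V$,
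$$
(v^T\xi)^2\le2\rho\,\xi^T(S_1+\rho I)^{-1}\xi .
$$
The function $f$ is $2\sqrt L$-Lipschitz and vanishes at zero. Symmetrization and the contraction inequality therefore give
$$
ET\le8\sqrt L\;E\sup_{v\in\mathcal V}|v^T\xi|\le8\sqrt{2L\rho K_0}.
$$
Fix $\rho$ so that this is at most $1/8$. McDiarmid's inequality gives $\mathbb P(T>1/4)\le\exp\{-n_2/(32L^2)\}$.

Hence $T\le1/4$ almost surely for large $n$. On this event, $v^TS_zv\ge n_2/(2n)$ for $v\in\mathcal V$, while $v^TS_zv\ge\rho n_1/n$ for all other unit vectors. So eventually $S_z\succeq\sigma I$ for a constant $\sigma>0$, and $S_X\succeq(\sigma/M)I$.

For every $\rho>0$ we then have
$$
(S_z+\rho I)^{-1}\preceq S_z^{-1}\preceq(1+\rho/\sigma)(S_z+\rho I)^{-1}.
$$
Using (12) and letting $\rho\downarrow0$ along a sequence proves both bounds. For the erased design with parameter $k'\in[1,k]$, the same argument gives the limit $\tau\gamma/(1-k'\gamma)$. These limits fill the interval.

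#### A.5.2 Proof when $\gamma\ge1/k$

If $\gamma=1/k$, use the erased designs with $k'\uparrow k$.

If $\gamma>1/k$, take $0<\epsilon<1$ and
$$
z\sim\frac1k\,N\big(0,\{k-(k-1)\epsilon\}I\big)+\Big(1-\frac1k\Big)N(0,\epsilon I).
$$
The sum in (4) is convex in $\epsilon$. It equals $k$ at $\epsilon=0$ and $1$ at $\epsilon=1$, so the design belongs to $\mathcal D_k$.

Almost surely, $X$ has rank $\min(n,p)$, and $n/k+o(n)$ rows come from the first component. By the standard norm bound for Gaussian matrices, the other rows eventually contribute a matrix of norm at most $2M\epsilon(1+\sqrt\gamma)^2$ to $S_X$. By Weyl's inequality, at least $\{\min(1,\gamma)-1/k-o(1)\}n$ nonzero eigenvalues of $S_X$ are at most this large. Therefore
$$
\liminf R(\hat\beta_\Gamma\mid X)\ge\frac{\tau\{\min(1,\gamma)-1/k\}}{2M^2\epsilon(1+\sqrt\gamma)^2},
$$
which exceeds any given constant for small $\epsilon$. ∎
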